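# Incorporating Test Inputs Reduces Learning to Gaussian Denoising for Metric Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

When the inputs are known in advance, the test errors of all hypotheses depend linearly on the unknown target, up to a common constant. We show that learning is then almost as easy as observing the target in Gaussian noise. Assume that the input distribution is known, that the outputs have conditional second moment at most 1, and that the quantity to be estimated ranges over a totally bounded metric space. Any estimator for Gaussian noise of variance $1/s$ is matched by a learner with $O(s\log^2(s/\eta))$ examples, up to a factor of 2 and a tolerance $\eta$. No linearity, convexity or smoothness is needed, and the factor 2 is optimal. The result also holds for a finite set of test inputs, with a random split and bounded outputs. For targets bounded by a constant below 1, a converse shows that the two problems have the same polynomial rates. The learner is not claimed to be computationally efficient.

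## 1 Introduction

We compare learning with known inputs to removing Gaussian noise from a signal. Our starting point is the augmented error of Cataltepe and Magdon-Ismail [6]. They observed that the test inputs determine the quadratic term of the test error, so that the training set is needed only for a linear term. They analyzed linear targets and hypotheses, and left the nonlinear case open. Behind their work lies a general question: once the inputs are known, how accurately can one estimate the test errors, or anything else about the target?

In this paper we reduce that question to its Gaussian counterpart. We assume a known input distribution and a known bound on the conditional second moment of the outputs. The set of targets is otherwise arbitrary, and the loss is any metric in which the quantity of interest is totally bounded. The reduction costs a squared logarithm in the number of examples and a factor of 2 in accuracy. It works even though no number of examples suffices, in general, to simulate the Gaussian observation.

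Earlier comparisons with Gaussian noise are mostly based on simulation. Brown and Low [4], Brown, Cai, Low and Zhang [3] and Reiß [18] prove the asymptotic equivalence of regression and white noise, and Nussbaum [14] does so for densities. These theorems cover all bounded losses and preserve constants, but require smoothness above half the input dimension. Without such a condition equivalence fails [5, 17].

For heavy-tailed data, Lugosi and Mendelson [11] study mean estimation in general norms. Bartl and Mendelson [1] show that coarse knowledge of the input covariance gives bounds in terms of Gaussian complexity, for convex classes under squared loss and a moment equivalence. Their bounds adapt to the noise level and are not implied by ours. These results attain particular complexity bounds, whereas we compete with every Gaussian estimator. Yuval and Rosset [19] study estimators related to the augmented solution. Some knowledge of the inputs is necessary, since a class can be uniformly easy for each distribution in a family and unlearnable when the distribution is unknown [7].

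Our proof uses the "less noisy" order of Körner and Marton [8], and a chain rule argument like those of Montanari [13] and Raghavendra and Tan [16]. Its main step, which we have not seen elsewhere, merges a whole chain of posterior resamplings into a single Gaussian observation.

Section 2 sets up the two problems, and section 3 proves the reduction. Section 4 shows that the factor 2 is optimal and gives the converse. Section 5 treats a finite set of test inputs. Section 6 extends the result to means and densities.

## 2 From the Augmented Error to Denoising

The inputs lie in a standard Borel space and have a known distribution $P$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$. A **problem** $Q$ is a distribution of examples $(x,y)$ such that

$$x\sim P,\qquad \mathbb E[y^2\mid x]\le 1 .$$

Its **target** is $f(x)=\mathbb E[y\mid x]$, so $|f|\le1$. The noise may be heavy tailed and may depend on $x$. We fix an arbitrary set $F$ of targets, and let $\mathcal Q(F)$ be the set of all problems with target in $F$.

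The **test error** of a hypothesis $g$ is

$$E(g)=\|g\|^2-2\langle g,f\rangle+\mathbb E y^2 .$$

The augmented error of [6], with augmentation parameter 1, keeps the first term and estimates $\langle g,f\rangle$ by $\frac1N\sum_n g(x_n)y_n$. This estimate is unbiased, and its variance is at most $\|g\|^2/N$.

Now imagine that the fluctuations of this estimate were Gaussian. Fix an orthonormal basis of $L^2(P)$ and identify functions with their coefficient sequences. Let $\xi$ be a sequence of independent standard normal variables. A **Gaussian observation of precision $s$** is

$$Z=f+\xi/\sqrt s .$$

The variable $Z(g)=\sum_i g_iZ_i$ has mean $\langle g,f\rangle$ and variance $\|g\|^2/s$. Observing $Z$ therefore amounts to observing an idealized augmented error $\|g\|^2-2Z(g)$ for every $g$, with $s$ in the role of the number of examples.

We want to estimate $T(f)$, where $T$ maps $F$ into a separable metric space $(\mathcal T,\rho)$. **Throughout, $T(F)$ is assumed to be totally bounded.** A **denoiser** $t$ maps $Z$ to $\mathcal T$. A **learner** $\hat T$ maps $N$ independent examples to $\mathcal T$. Both may be randomized, and both may depend on $P$, $F$, $T$ and $\rho$.

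For example, let $G$ be any hypothesis class that is totally bounded in $L^2(P)$, and take

$$T(f)=\big(\|g\|^2-2\langle g,f\rangle\big)_{g\in G} \tag{1}$$

with the supremum metric. This is the problem of estimating all test errors at once, up to their common constant. Other choices include the target itself in any norm, its level sets in Hausdorff distance, and the weights of a network up to symmetry.

## 3 A Learner for Every Denoiser

**Theorem 1:** Let $s\ge1$ and $0<\eta<1$, and suppose that

$$N\ge 3k^2s,\qquad k=\lceil 4\log_2(3s/\eta)\rceil . \tag{2}$$

Let $t$ be any denoiser of precision $s$.

(a) For every $r\ge0$ and $\varepsilon>0$, there is a learner with $N$ examples such that, for all $Q\in\mathcal Q(F)$,

$$\Pr\nolimits_Q\big[\rho(\hat T,T(f))>2r+\varepsilon\big]\le 2\Pr\nolimits_f\big[\rho(t(Z),T(f))>r\big]+\eta .$$

(b) If $\rho\le1$, there is a learner with $N$ examples such that, for all $Q\in\mathcal Q(F)$,

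$$\mathbb E_Q\,\rho(\hat T,T(f))\le 2\,\mathbb E_f\,\rho(t(Z),T(f))+\eta .$$

We note two features of this result:

- The number of examples does not depend on $P$, $F$, $T$, $\rho$ or $\varepsilon$. No dimension or covering number enters.
- The bounds hold target by target. If the denoiser does better on easy targets, so does the learner.

The learner never runs the denoiser. Instead, it guesses a target that could have produced the same Gaussian observation as the true one. The denoiser's answer to that observation is close to both, so the two are close to each other.

### 3.1 Comparing Examples with Gaussian Observations

Let $\theta$ index a finite set of problems $Q_\theta$, with targets $f_\theta$. Consider two observations $A$ and $A'$ whose distributions are determined by $\theta$. We call $A$ **less noisy** than $A'$ [8] if

$$I(U;A)\ge I(U;A')$$

for every joint distribution of $\theta$ and a finite-valued $U$, where the observations are independent of $U$ given $\theta$. Here $I$ is mutual information, in nats. Since the joint distribution is arbitrary, we also have $I(U;A\mid S)\ge I(U;A'\mid S)$ whenever the observations are independent of $(U,S)$ given $\theta$.

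**Lemma 1:** (a) Suppose that $\mathbb E[y^2\mid x]\le v$ under every $Q_\theta$. Then a Poisson number of examples, with mean $v\lambda$, is less noisy than a Gaussian observation of precision $\lambda$.

(b) Suppose that $y\in\{-1,1\}$ and $|f_\theta|\le B<1$. Then a Gaussian observation of precision $N/(1-B^2)$ is less noisy than $N$ examples.

**Proof:** See the appendix. $\square$

We claim no novelty for this lemma. It is a relative of the erasure channel comparison of Polyanskiy and Wu [15]. Its proof combines the $\chi^2$ criterion of Makur and Polyanskiy [12] with the correspondence between Gaussian and Poisson exponentials (see [9]).

The lemma transfers tests between two hypotheses. Combining such tests by a union bound, as in [2], costs the logarithm of a covering number, which can be of order $s$. The next lemma avoids that cost.

### 3.2 Two Targets That Share an Observation

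Fix an integer $k\ge1$ and put $\lambda=ks$. A **batch** is a Poisson number of independent examples, with mean $v\lambda$.

**Lemma 2:** Let $\pi$ be a prior on finitely many problems that satisfy $\mathbb E[y^2\mid x]\le v$ and $\|f\|\le1$. There are jointly distributed $U,\theta,S,Z^*$ and an integer $b\le k$ such that:

1. $U\sim\pi$ and $\theta\sim\pi$. Given $\theta$, the data $S$ are $b$ independent batches from $Q_\theta$.
2. Given $U$, $Z^*$ is a Gaussian observation of $f_U$ with precision $s$. Given $\theta$, it is a Gaussian observation of $f_\theta$ with precision $s$.
3. $I(U;\theta\mid S)\le ks\,2^{-k}$.

**Proof:** We maintain random variables $(U,\theta,S,W)$ and nonrandom integers $b,j$. They will always satisfy property 1 and the following two conditions:

(A) $W-f_U$ is distributed as $\sqrt{j/\lambda}\,\xi$ and is independent of $U$.

(B) $W-f_\theta$ is distributed as $\sqrt{j/\lambda}\,\xi$ and is independent of $(\theta,S)$.

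Initially $U=\theta\sim\pi$, $S$ is empty, $W=f_\theta$ and $b=j=0$. Write $\Phi=I(U;\theta\mid S)$. We use two moves, neither of which changes $U$.

*Reading.* Draw a batch $A$ from $Q_\theta$ using fresh randomness, append it to $S$, and increase $b$ by one. Property 1, (A) and (B) are preserved. Since $I(U;A\mid\theta,S)=0$, the chain rule gives

$$\Phi_{\rm new}=I(U;\theta\mid S,A)=\Phi-I(U;A\mid S). \tag{3}$$

*Resampling.* Draw fresh noise $\zeta$ distributed as $\xi/\sqrt\lambda$, and put $Z=f_\theta+\zeta$. Using fresh randomness, draw $\theta'$ from the conditional distribution of $\theta$ given $(Z,S)$. This is one step of the proximal sampler [10] for the posterior given $S$. Replace $\theta$ by $\theta'$, replace $W$ by

$$W'=W+\zeta ,$$

and increase $j$ by one.

The triples $(\theta',Z,S)$ and $(\theta,Z,S)$ have the same distribution, so property 1 is preserved. Condition (A) is preserved because $\zeta$ is independent of $(U,W)$. For (B), write

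$$W'-f_{\theta'}=(W-f_\theta)+(Z-f_{\theta'}).$$

The triple $(\theta',Z,S)$ is a function of $(\theta,S)$ and the fresh randomness. By (B), the first term is therefore independent of this triple. By the equality in distribution of the two triples, the second term is distributed as $\zeta$ and is independent of $(\theta',S)$. Hence the two terms and $(\theta',S)$ are mutually independent, which proves (B) with $j+1$.

Since $\theta'$ is generated from $(Z,S)$ alone, data processing gives

$$\Phi_{\rm new}=I(U;\theta'\mid S)\le I(U;Z\mid S). \tag{4}$$

*Choosing the moves.* We make $k$ moves, of which the first is a resampling. Comparing $Z$ with pure noise in relative entropy gives $I(\theta;Z)\le\frac\lambda2\mathbb E\|f_\theta\|^2$. So $\Phi\le ks/2$ after this move.

Before each later move, consider the number $I(U;Z\mid S)$, where $Z$ is a fresh observation of $f_\theta$ with precision $\lambda$.

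- If it is at most $\Phi/2$, we resample. Then $\Phi_{\rm new}\le\Phi/2$ by (4).
- Otherwise we read. Lemma 1(a) gives $I(U;A\mid S)\ge I(U;Z\mid S)>\Phi/2$, so $\Phi_{\rm new}<\Phi/2$ by (3).

The choice depends only on the joint distribution, not on realized values, so the sequence of moves is nonrandom. At the end, $\Phi\le ks\,2^{-k}$ and $b,j\le k$.

Finally, $j/\lambda\le1/s$. Let $Z^*$ be $W$ plus fresh Gaussian noise of variance $1/s-j/\lambda$ in each coordinate. Property 2 follows from (A) and (B). $\square$

### 3.3 Constructing the Learner

The following standard form of the minimax theorem removes the prior.

**Lemma 3:** Consider a family of data distributions with a common $\sigma$-finite dominating measure, a finite set of answers and a loss with values in $[0,1]$. Assign a number $c(Q)$ to each member $Q$. Suppose that, for every finitely supported prior, some randomized rule has average risk at most the average of $c$. Then some randomized rule has risk at most $c(Q)$ for every $Q$.

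**Proof:** See the appendix. $\square$

**Proof of Theorem 1:** The learner first rounds each output at random to one of the two nearest integers, preserving its mean. The target is unchanged, and now $\mathbb E[y^2\mid x]\le v=5/4$. The rounded examples have densities with respect to the product of $P$ and counting measure.

In part (b), set $\varepsilon=\eta/3$. The possible answers of the learner will be the points of a finite $\varepsilon$-net of $T(F)$. By Lemma 3, it suffices to prove each inequality on average over an arbitrary finitely supported prior $\pi$.

Take $U,\theta,S,Z^*$ from Lemma 2. The triangle inequality gives

$$\rho(T(f_U),T(f_\theta))\le\rho(t(Z^*),T(f_U))+\rho(t(Z^*),T(f_\theta)). \tag{5}$$

By properties 1 and 2, each term on the right has the distribution of the denoiser's error under $\pi$.

Given $S$, the learner draws $\hat U$ from the conditional distribution of $U$ given $S$. It outputs a net point within $\varepsilon$ of $T(f_{\hat U})$. By Pinsker's inequality and property 3, the total variation distance between the distributions of $(\hat U,\theta)$ and $(U,\theta)$ is at most

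$$\sqrt{ks\,2^{-k-1}}\le\sqrt{s\,2^{-k/2}}\le\eta/3 .$$

Here we used $k\le2^{k/2+1}$ and (2).

To form $S$, the learner draws the batch sizes and fills the batches from its $N$ examples. If they run out, it answers arbitrarily. The number required is Poisson with mean at most $\mu=\frac32k^2s$, and $N\ge2\mu$. So the examples run out with probability at most $(e/4)^\mu\le e^{-k^2s/2}\le\eta/3$.

For (a), the left side of (5) exceeds $2r$ only if one of the terms on the right exceeds $r$. For (b), take expectations in (5) and add $\varepsilon$ for the net. In both cases the two approximations above add at most $2\eta/3$. $\square$

## 4 Properties of the Reduction

We first show that more examples cannot improve the factor 2 in accuracy.

**Theorem 2:** For every $s\ge1$ and every $N$, there are $P$, $F$, $T$ and a finite metric space with distances in $\{0,1,2\}$ such that:

- some denoiser of precision $s$ has error 1 with probability at least $1-e^{-s/18}$, for every target;
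- every learner with $N$ examples has error 2 with probability at least $1-e^{-s/72}$, for some problem in $\mathcal Q(F)$.

**Proof:** Let $P$ be uniform on $D$ points. Choose $D\ge s$ so large that $N\le\sqrt{sD}/6$ and $2^{N-D}\le e^{-s/72}$. Let $F=\{-1,1\}^D$ and $T(f)=f$, with noiseless outputs.

The space $\mathcal T$ consists of $F$ and a disjoint copy $F'$ of the cube. For $z\in F'$ and $f\in F$, put $\rho(z,f)=1$ if $\sum_iz_if_i\ge\sqrt{sD}/3$. All other distinct pairs are at distance 2. This is a metric, because all nonzero distances are 1 or 2.

Up to scaling, the denoiser observes $f_i+\sqrt{D/s}\,\xi_i$. Let it output the vector of signs $z\in F'$. The products $z_if_i$ are independent, with mean

$$\Pr\big[|\xi_1|\le\sqrt{s/D}\,\big]\ge\tfrac23\sqrt{s/D}.$$

Hoeffding's inequality gives the first claim.

Now draw $f$ uniformly, and condition on the examples and the learner's answer. The unseen coordinates of $f$ are independent fair signs. An answer in $F$ has error below 2 with probability at most $2^{N-D}$. An answer $z\in F'$ has error below 2 only if the unseen coordinates contribute at least $\sqrt{sD}/6$ to $\sum_i z_if_i$. By Hoeffding's inequality, this has probability at most $e^{-s/72}$. $\square$

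If we replace the distance 2 by a large number, the triangle inequality fails and the gap becomes arbitrarily large. Thus Theorem 1 does not extend to arbitrary losses. The same example shows that the learner cannot simulate $Z$.

### 4.1 A Denoiser for Every Learner

The converse holds when the targets stay away from $\pm1$. It has a weaker tradeoff than Theorem 1.

**Theorem 3:** Suppose that $|f|\le B<1$ on $F$ and that $\rho\le1$. Take any learner with $N$ examples, and let $R(f)$ be its expected error when the outputs are $\pm1$ with conditional mean $f$. Let $m\ge1$ be an integer, let $0<\eta<1$, and put $L=\lceil(2N/\eta^2)^{1/m}\rceil$. Then there is a denoiser of precision $mLN/(1-B^2)$ such that, for all $f\in F$,

$$\mathbb E_f\,\rho(t(Z),T(f))\le2(m+1)R(f)+\eta .$$

**Proof:** Fix a finitely supported prior $\pi$, and let $\bar R$ be the average of $R$. We exchange the roles of the two observations in Lemma 2. The data $S$ now consist of independent Gaussian observations of precision $s_0=N/(1-B^2)$.

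To resample, draw a fresh set $A$ of $N$ examples with target $f_\theta$, and replace $\theta$ by a draw $\theta'$ from its conditional distribution given $(A,S)$. This preserves the distribution of $(\theta,S)$. Moreover, $(\theta',A)$ and $(\theta,A)$ have the same distribution. Applying the learner to $A$ and using the triangle inequality, we get

$$\mathbb E\,\rho(T(f_\theta),T(f_{\theta'}))\le2\bar R. \tag{6}$$

Start with $U=\theta$ and $S$ empty, and resample once. The inputs are independent of the target and the outputs are binary, so now $\Phi=I(U;\theta\mid S)\le N\ln2$.

Repeat the following step $m$ times. For fresh observations $Z_1,\dots,Z_L$ of $f_\theta$ with precision $s_0$, the chain rule and data processing give

$$\sum_{l=1}^LI(U;Z_l\mid S,Z_1,\dots,Z_{l-1})\le\Phi .$$

Choose $l$ whose term is at most $\Phi/L$, append $Z_1,\dots,Z_{l-1}$ to $S$, and resample. By data processing and Lemma 1(b), with the enlarged $S$,

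$$\Phi_{\rm new}\le I(U;A\mid S)\le I(U;Z_l\mid S)\le\Phi/L .$$

At the end, $\Phi\le N/L^m\le\eta^2/2$. Summing (6) over the $m+1$ resamplings gives $\mathbb E\,\rho(T(f_U),T(f_\theta))\le2(m+1)\bar R$.

The denoiser splits its observation into $mL$ independent observations of precision $s_0$, using (8) below, and forms $S$ from them. It draws $\hat U$ from the conditional distribution of $U$ given $S$, and rounds $T(f_{\hat U})$ to a finite $\eta/2$-net. By Pinsker's inequality, replacing $U$ by $\hat U$ costs at most $\eta/2$. The distribution of pure noise dominates all the distributions of $Z$, so Lemma 3 completes the proof. $\square$

Let $R_{\rm learn}(N)$ be the minimax expected error over $\mathcal Q(F)$, and let $R_{\rm den}(s)$ be the minimax expected error of denoising over $F$.

**Corollary:** Suppose that $|f|\le B<1$ on $F$ and that $\rho\le1$. For every $\gamma\in[0,\infty)$,

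$$R_{\rm learn}(N)=N^{-\gamma+o(1)}\quad\text{if and only if}\quad R_{\rm den}(s)=s^{-\gamma+o(1)} .$$

**Proof:** Fix $a>\gamma$. Apply Theorem 1 with $\eta=s^{-a}$. Apply Theorem 3 with $\eta=N^{-a}$ and $m=\lceil\log_2(2N/\eta^2)\rceil$, so that $L=2$. For $s,N\ge2$ and a constant $C=C(a,B)$, we obtain

$$R_{\rm learn}(N)\le2R_{\rm den}(s)+s^{-a}\quad\text{if } N\ge Cs\log^2s,$$

$$R_{\rm den}(s)\le C\log N\cdot R_{\rm learn}(N)+N^{-a}\quad\text{if } s\ge CN\log N .$$

Together these give both implications. $\square$

## 5 A Finite Set of Test Inputs

We now drop the input distribution. There are $n=N+M$ given inputs, with a fixed unknown output vector $h$ in a set $F\subseteq[-1,1]^n$. A uniformly random subset of $N$ inputs is labeled, and the other $M$ are test inputs. The objects $F$, $T$ and $\rho$ may depend on all $n$ inputs, but not on the split.

We compare the learner with a denoiser that sees every output, including the test outputs, with added noise:

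$$h_i+\tau\xi_i,\qquad i=1,\dots,n. \tag{7}$$

**Theorem 4:** Suppose that $s=n/\tau^2\ge1$ and that (2) holds. Then both conclusions of Theorem 1 hold for every denoiser of (7), with $h$ in place of $f$. The learner's probabilities are taken over the split and its own randomness.

**Proof:** Let $P$ be uniform on the $n$ indices. Up to scaling, (7) is a Gaussian observation of $h$ with precision $s$.

The learner simulates $N$ independent draws from $P$ as follows. It orders the training set at random. When $j$ distinct points have been used, it repeats a uniformly chosen one with probability $j/n$. Otherwise it takes the next training point, which is uniform among the $n-j$ unused indices. Each draw is thus uniform given the earlier draws, and Theorem 1 applies. $\square$

So $N$ exact outputs and $M$ test inputs can stand in for all $N+M$ outputs observed with noise variance of order $(1+M/N)\log^2(N/\eta)$.

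For the quantity (1), the learner estimates the errors of all hypotheses on the pooled inputs. It knows their training errors exactly. An accuracy of $r$ on the pooled inputs therefore gives an accuracy of $rn/M$ on the test set, up to a constant common to all hypotheses.

## 6 Extensions

The proof does not depend on the division of an example into an input and an output.

**Theorem 5:** Theorem 1 holds in each of the following models, for any set $F$ of possible values of $f$.

(i) The examples are vectors $\omega\in\mathbb R^d$ with $\mathbb E\,\omega\omega^T\preceq I$. The target is $f=\mathbb E\,\omega$, and the Hilbert space is $\mathbb R^d$.

(ii) The examples have density $f\le1$ with respect to a known $\sigma$-finite measure $\nu$ on a standard Borel space. The Hilbert space is $L^2(\nu)$.

**Proof:** The proof of Lemma 1(a) uses only that the statistic $y\,a(x)$ is linear in $a$, has mean $\langle a,f\rangle$, and has second moment at most $v\|a\|^2$.

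In case (i), round the coordinates of $\omega$ to integers, independently and without bias, and use $\langle a,\omega\rangle$ with $v=5/4$. In case (ii), use $a(\omega)$. In both cases $\|f\|\le1$ and the data distributions have a common dominating measure. The rest of the proof is unchanged. $\square$

Case (i) transfers Gaussian estimators to heavy-tailed data, with no dependence on the dimension. Case (ii) requires neither smoothness nor a lower bound on the density.

## 7 Conclusions and Future Work

We have shown that, with known inputs and a second moment bound, Gaussian denoising guarantees for totally bounded metric losses carry over to learning. The loss of a factor of 2 in accuracy is unavoidable, and the triangle inequality cannot be dropped.

We do not know whether the squared logarithm in (2) is necessary. We also do not know whether the converse holds with a constant factor in accuracy and only a polylogarithmic factor in precision. Finally, our learner comes from a minimax argument, and it remains to identify the problems for which it can be computed efficiently.

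### Appendix

**Proof of Lemma 1:** We begin with a sufficient condition for $A$ to be less noisy than $A'$. Let $\Psi$ be a class of real functions of $A'$ that is dense in $L^2$ of every mixture of its distributions. Suppose that each $\psi\in\Psi$ has a counterpart $\tilde\psi$, a function of $A$, such that

$$\mathbb E_\theta\tilde\psi=\mathbb E_\theta\psi,\qquad\mathbb E_\theta\tilde\psi^2\le\mathbb E_\theta\psi^2\qquad\text{for all }\theta .$$

For distributions $p,q$ and $0<u<1$, put $q_u=(1-u)q+up$ and

$$\chi_u(p,q)=\int\frac{(dp-dq)^2}{dq_u}=\sup_{\psi\in L^2(q_u)}\Big\{2\int\psi\,d(p-q)-\int\psi^2\,dq_u\Big\}.$$

The density of $p-q$ with respect to $q_u$ is bounded, so any dense class gives the same supremum. Taylor's formula for $x\ln x$ gives

$$\mathrm{KL}(p\,\|\,q)=\int_0^1(1-u)\,\chi_u(p,q)\,du .$$

Take any two priors on $\theta$. By our supposition, $\chi_u$ between the resulting distributions of $A$ is at least $\chi_u$ between those of $A'$. The same is then true of KL. Apply this to the conditional distribution of $\theta$ given $U$ and to its marginal distribution, and average over $U$. This gives $I(U;A)\ge I(U;A')$.

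(a) For a finite linear combination $a$ of basis functions, define

$$e_a=\exp\Big(iZ(a)+\frac{\|a\|^2}{2\lambda}\Big),\qquad\tilde e_a=\prod_n\Big(1+\frac{i\,y_na(x_n)}{v\lambda}\Big),$$

where the product runs over the Poisson sample. For integrable $w$, we have $\mathbb E\prod_nw(x_n,y_n)=\exp(v\lambda(\mathbb Ew-1))$. Hence $e_a$ and $\tilde e_a$ both have mean $e^{i\langle a,f\rangle}$, and

$$\mathbb E\,e_a\overline{e_b}=e^{i\langle a-b,f\rangle}e^{\langle a,b\rangle/\lambda},\qquad\mathbb E\,\tilde e_a\overline{\tilde e_b}=e^{i\langle a-b,f\rangle}e^{\mathbb E[y^2a(x)b(x)]/(v\lambda)} .$$

Given $a_1,\dots,a_p$, define two matrices by

$$K_{jl}=\frac{\mathbb E[y^2a_j(x)a_l(x)]}{v\lambda},\qquad K_{jl}+J_{jl}=\frac{\langle a_j,a_l\rangle}\lambda .$$

Both are positive semidefinite, the second because $\mathbb E[y^2\mid x]\le v$. By the Schur product theorem and the exponential series, so is the matrix with entries $e^{K_{jl}}(e^{J_{jl}}-1)$. Therefore, for complex coefficients $c_j$,

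$$\mathbb E\Big|\sum_jc_j\tilde e_{a_j}\Big|^2\le\mathbb E\Big|\sum_jc_je_{a_j}\Big|^2 .$$

When $\psi=\sum_jc_je_{a_j}$ is real, take $\tilde\psi=\mathrm{Re}\sum_jc_j\tilde e_{a_j}$. Real trigonometric polynomials in finitely many coordinates are dense in $L^2$ of any distribution on sequences, so the sufficient condition applies.

(b) First let $N=1$. A bounded function of one example has the form $\psi=\alpha(x)+y\beta(x)$. Its mean is $\int\alpha\,dP+\langle\beta,f\rangle$. Its variance is at least

$$\int\beta^2(1-f^2)\,dP\ge(1-B^2)\|\beta\|^2 .$$

At precision $1/(1-B^2)$, the statistic $\tilde\psi=\int\alpha\,dP+Z(\beta)$ has the same mean and has variance $(1-B^2)\|\beta\|^2$. The sufficient condition applies.

For general $N$, replace the examples by independent Gaussian observations one at a time, conditioning on all the other observations. By the chain rule, the information about $U$ never decreases.

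Finally, one observation $Z$ of precision $ps_1$ yields $p$ independent observations of precision $s_1$, namely

$$Z+\frac1{\sqrt{s_1}}\Big(\xi^{(l)}-\frac1p\sum_{j=1}^p\xi^{(j)}\Big),\qquad l=1,\dots,p, \tag{8}$$

where the $\xi^{(l)}$ are fresh copies of $\xi$. Data processing, with $p=N$ and $s_1=1/(1-B^2)$, completes the proof. $\square$

**Proof of Lemma 3:** Let $\nu$ be the dominating measure. A randomized rule is a finite family of nonnegative functions in $L^\infty(\nu)$ that sum to one. These rules form a convex, weak-$*$ compact set, on which each risk is affine and continuous.

Fix finitely many members $Q$. The vectors of differences between the risks and the numbers $c(Q)$ form a compact convex set. If this set missed the nonpositive orthant, a separating hyperplane would give a prior that contradicts the assumption. Hence any finitely many of the constraints can be met together. By compactness, all of them can. $\square$
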